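\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Algorithm}[Theorem]{Algorithm}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\vi}{\mathrm{VI}}
\newcommand{\pr}{\mathrm{Pr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\bf\Large Variational Inequalities Governed By\\ Unbounded Strongly Pseudomonotone Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\noindent{\bf Abstract.} Kha and Khanh proved that the gradient projection method with diminishing stepsizes solves a strongly pseudomonotone variational inequality in Hilbert space if the operator is bounded on the constraint set. We remove the boundedness assumption. First, we show that for a hemicontinuous pseudomonotone operator on an arbitrary closed convex set, Minty's inequality needs to be tested only on a dense subset. Second, we use this fact to construct a restart rule under which the method converges in norm for every solvable problem with a hemicontinuous strongly pseudomonotone operator. The operator may be unbounded near every point, and the constraint set may have empty interior. In separable spaces it is enough that the operator be hemicontinuous or bounded on some neighbourhood of the solution. A counter-example in the plane shows that no deterministic method succeeds under strong pseudomonotonicity alone. Finally, for operators bounded near the solution we obtain the rate of convergence with a sharp constant.
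\end{quote}

\section{Introduction}

Variational inequalities (VIs) give a common form to optimality conditions, complementarity problems and many equilibrium models. Their existence theory asks very little of the operator. Browder \cite{browder} treated monotone operators that are only weakly continuous along line segments, or hemicontinuous. Kim, Vuong and Khanh \cite{kvk} proved that a strongly pseudomonotone VI has a unique solution if its operator is continuous on finite dimensional subspaces. Neither result involves a bound on the operator.

The convergence theory asks much more. Khanh and Vuong \cite{kv} analyzed the gradient projection method (GPM) for strongly pseudomonotone, Lipschitz continuous operators. The main theorem of Kha and Khanh \cite[Theorem 4.5]{kk} replaces Lipschitz continuity by boundedness on the constraint set. Hai \cite{hai} rescaled the stepsizes and needed only boundedness on bounded subsets. For operators $I+T$ with $T$ monotone, iterations of this kind go back to Bruck \cite{bruck}, who used local boundedness, and to Williamson \cite{williamson}, who assumed a growth bound along the iterates. This leaves a question: can the solution be computed under the hypotheses that guarantee its existence?

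We show that it can. Some change in the GPM is necessary, by \cite[Example 4.8]{kk}. We keep its iteration and its stepsizes, and restart it whenever the value of the operator exceeds a slowly growing threshold. A restart point is obtained from a polyhedron that contains the solution. Some faces of this polyhedron come from evaluating the operator at auxiliary points, which we call probes. Our main result, Theorem~\ref{main}, gives norm convergence of the whole sequence in each of three cases:
\begin{itemize}
\item the operator is hemicontinuous, and the probes are generated from the operator and the projection;
\item the operator is hemicontinuous or bounded merely near the solution, and the probes are dense;
\item the operator is locally bounded, for instance continuous, and no probes are used.
\end{itemize}
The last case already contains the hypotheses of \cite[Theorem 4.5]{kk} and of \cite{hai}. The main difficulty lies in the hemicontinuous case. The algorithm verifies Minty's inequality only at countably many points, and without local boundedness one cannot pass to the limit in that inequality. We overcome this by a category argument, which uses neither interior points nor strong pseudomonotonicity.

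Section 2 collects definitions and elementary facts. Section 3 deals with Minty's inequality on dense sets. Section 4 contains the algorithm, its convergence and three counter-examples. The rate of convergence is found in Section 5. Section 6 compares the results with related works, and Section 7 lists open questions.

\section{Preliminaries}

Throughout, $H$ is a real Hilbert space, $K\subset H$ is non-empty, closed and convex, and $F\colon K\to H$. A solution of $\vi(K,F)$ is a point $x^*\in K$ with
$$\ip{F(x^*)}{x-x^*}\ge0,\quad\forall x\in K.$$
We write $B(x,\rho)$ for an open ball, $t_+=\max\{t,0\}$, and $e_j$ for the unit vectors of $\ell^2$. The projection $\pr_K$ onto $K$ is non-expansive and satisfies
\begin{equation}\label{proj}
\ip{x-\pr_K(x)}{y-\pr_K(x)}\le0,\qquad \|\pr_K(x)-y\|^2\le\|x-y\|^2-\|x-\pr_K(x)\|^2
\end{equation}
for $x\in H$ and $y\in K$. A point $x\in K$ is a solution if and only if $x=\pr_K(x-F(x))$.

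\begin{Definition}
The operator $F$ is called
\begin{enumerate}
\item[(a)] pseudomonotone if, for $x,y\in K$, $\ip{F(x)}{y-x}\ge0$ implies $\ip{F(y)}{y-x}\ge0$;
\item[(b)] strongly pseudomonotone with modulus $\gamma>0$ if, for $x,y\in K$, $\ip{F(x)}{y-x}\ge0$ implies $\ip{F(y)}{y-x}\ge\gamma\|y-x\|^2$;
\item[(c)] hemicontinuous on a convex set $K'\subset K$ if $t\mapsto\ip{F(x+t(y-x))}{h}$ is continuous on $[0,1]$ for all $x,y\in K'$ and $h\in H$;
\item[(d)] bounded near $x\in K$ if it is bounded on $K\cap B(x,\rho)$ for some $\rho>0$, and locally bounded if it is bounded near every point of $K$.
\end{enumerate}
\end{Definition}

Strong monotonicity, that is, $\ip{F(y)-F(x)}{y-x}\ge\gamma\|y-x\|^2$, implies (b), and (b) implies (a). By contraposition, a pseudomonotone operator satisfies
\begin{equation}\label{strict}
\ip{F(x)}{y-x}>0\implies\ip{F(y)}{y-x}>0,\quad\forall x,y\in K.
\end{equation}
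Under (b) there is at most one solution $x^*$, and it satisfies
\begin{equation}\label{growth}
\ip{F(x)}{x-x^*}\ge\gamma\|x-x^*\|^2,\quad\forall x\in K.
\end{equation}

\begin{Remark}\label{classes}
Let $K=H=\ell^2$. The operator $F(s)=s+\sum_j j(s_j-1)_+e_j$ is strongly monotone and continuous, since the sum is locally finite. It is unbounded on the bounded set $\{2e_j\}$. If $f$ is a discontinuous linear functional, then $F(s)=(1+|f(s)|)s$ is strongly pseudomonotone and continuous on finite dimensional subspaces, but unbounded on every ball.
\end{Remark}

We use the following standard fact about real sequences.

\begin{Lemma}\label{seq}
Suppose that $\eta_k\in(0,1]$ and $a_{k+1}\le(1-\eta_k)a_k+\eta_k\delta_k$ for all large $k$, and that $\sum\eta_k=\infty$. Then $\limsup a_k\le\limsup\delta_k$.
\end{Lemma}

\begin{proof}
If $\delta>\limsup\delta_k$, then $(a_{k+1}-\delta)_+\le(1-\eta_k)(a_k-\delta)_+$ for large $k$. Hence $(a_k-\delta)_+\to0$.
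\end{proof}

\section{Minty's inequality on dense sets}

Minty's lemma says that, for a hemicontinuous pseudomonotone operator, $z\in K$ is a solution if and only if
\begin{equation}\label{minty}
\ip{F(y)}{y-z}\ge0
\end{equation}
for all $y\in K$. Its proof lets $y$ approach $z$ along a segment, and a dense set may miss that segment entirely. Earlier work on generalized monotone operators on dense sets uses stronger notions of density, defined through segments \cite{luc,lv}. We show that for \eqref{minty} ordinary density suffices.

\begin{Theorem}\label{dense}
Let $F$ be pseudomonotone on $K$ and hemicontinuous on $K\cap U$, where $U\subset H$ is open and convex. Let $D$ be a dense subset of $K\cap U$ and let $z\in K$. If \eqref{minty} holds for all $y\in D$, then it holds for all $y\in K\cap U$.
\end{Theorem}

\begin{proof}
Put $\varphi(y)=\ip{F(y)}{z-y}$ and $V=\{y\in K\cap U:\varphi(y)>0\}$. Suppose that $V$ contains a point $a$.

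First, we find a part of $V$ that is approximated by points at which a rescaling of $F$ is bounded. The set $\Omega=\{w\in U:\ip{F(a)}{w-a}>0\}$ is open. For $w\in K\cap\Omega$ we have $\ip{F(w)}{w-a}>0$ by \eqref{strict}, and we define
$$G(w)=\frac{F(w)}{\ip{F(w)}{w-a}},\qquad\text{so that}\quad\ip{G(w)}{w-a}=1.$$
For small $r>0$ the point $w=a+r(z-a)$ lies in $K\cap\Omega$, and $\varphi(w)=\frac{1-r}{r}\ip{F(w)}{w-a}>0$. Thus $X=\overline V\cap\Omega$ is a non-empty open subset of the complete metric space $\overline V\subset K$. It is the union of the sets
$$X_m=\{w\in X:\|G(w)\|\le m\},\quad m=1,2,\dots$$
By Baire's theorem, there are $m$ and an open ball $B\subset\Omega$ such that
\begin{equation}\label{baire}
\emptyset\ne V\cap B\subset\overline{X_m}.
\end{equation}

Second, we bound $\ip{G(w)}{z-w}$ from below on a part of $X_m$. Take $b\in V\cap B$. Choosing $s>0$ small and then $t>0$ small, we obtain $s+t<1$ and
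$$v:=b+s(z-b)+t(a-b)\in K\cap B,\qquad\ip{F(b)}{v-b}=s\varphi(b)+t\ip{F(b)}{a-b}>0.$$
Let $B'\subset B$ be an open ball with centre $v$ and radius at most $t/(2m)$, so small that $\ip{F(b)}{w-b}>0$ for all $w\in B'$. If $w\in K\cap B'$, then $\ip{G(w)}{w-b}>0$ by \eqref{strict}. Taking the scalar product of $G(w)$ with the identity
$$s(z-w)=(1-s-t)(w-b)+t(w-a)-(w-v),$$
we get $s\ip{G(w)}{z-w}\ge t-\|G(w)\|\,\|w-v\|$. It follows that $v\in V$ and that
\begin{equation}\label{margin}
\ip{G(w)}{z-w}\ge\eta:=\frac{t}{2s},\quad\forall w\in X_m\cap B'.
\end{equation}

Finally, take $y\in D\cap B'$. By hemicontinuity $\varphi$ is continuous on the segment $[v,y]$, and $\varphi(v)>0\ge\varphi(y)$. Let $u$ be the zero of $\varphi$ on this segment that is nearest to $v$. Then $u\in B'$ and $[v,u)\subset V\cap B$. By \eqref{baire}, there are $w_j\in X_m\cap B'$ with $w_j\to u$. Choose $\tau\in(0,1)$ with $c:=(1-\tau)\eta-\tau>0$, and put $p=(1-\tau)z+\tau a\in K$. By \eqref{margin}, $\ip{G(w_j)}{p-w_j}\ge c$. Fix $\theta\in(0,1)$ and let $q_\theta=u+\theta(p-u)$. For large $j$,
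$$\ip{G(w_j)}{q_\theta-w_j}\ge\theta c-m\|u-w_j\|>0,$$
so $\ip{F(q_\theta)}{q_\theta-w_j}\ge0$ by pseudomonotonicity. Letting $j\to\infty$ gives $\ip{F(q_\theta)}{p-u}\ge0$. Letting $\theta\to0$ and using hemicontinuity gives $\ip{F(u)}{p-u}\ge0$. On the other hand, since $\varphi(u)=0$ and $u\in K\cap\Omega$,
$$\ip{F(u)}{p-u}=(1-\tau)\varphi(u)-\tau\ip{F(u)}{u-a}<0.$$
This contradiction shows that $V$ is empty.
\end{proof}

\begin{Corollary}\label{densesol}
Under the hypotheses of Theorem~\ref{dense}, every $z\in K\cap U$ that satisfies \eqref{minty} for all $y\in D$ solves $\vi(K,F)$.
\end{Corollary}

\begin{proof}
For $x\in K$ and small $t>0$, the theorem gives $\ip{F(z+t(x-z))}{x-z}\ge0$. Let $t\to0$.
\end{proof}

An algorithm visits only countably many points, while $K$ need not be separable. We therefore introduce a substitute for density.

\begin{Definition}
A non-empty set $D\subset K$ is \emph{saturated} if there is a closed linear subspace $E$ of $H$ such that $\pr_K(E)\subset E$, $F(D)\subset E$, and $D$ is a dense subset of $K\cap E$.
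\end{Definition}

\begin{Remark}\label{generate}
Every $x_1\in K$ lies in a countable saturated set that can be listed using only $F$, $\pr_K$ and linear operations. Enumerate the rationals as $r_1=0,r_2,r_3,\dots$ and put $D_1=\{x_1\}$. Let $L_m$ be the finite set of linear combinations of the elements of $D_m\cup F(D_m)$ with coefficients in $\{r_1,\dots,r_m\}$, and put $D_{m+1}=D_m\cup\pr_K(L_m)$. Let $D=\bigcup D_m$, and let $E$ be the closed span of $D\cup F(D)$. Since $\bigcup L_m$ is dense in $E$ and $\pr_K$ is continuous,
$$\pr_K(E)\subset\overline D\subset K\cap E\subset\pr_K(E).$$
Hence $D$ is saturated.
\end{Remark}

\begin{Theorem}\label{saturated}
Let $F$ be strongly pseudomonotone and hemicontinuous on $K$, and let $x^*$ solve $\vi(K,F)$. Let $D$ be saturated, with subspace $E$. If $z\in K$ satisfies \eqref{minty} for all $y\in D$, then $\pr_E(z)=x^*$.
\end{Theorem}

\begin{proof}
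Write $P=\pr_E$ and $K_E=K\cap E$. We first check that $P(K)\subset K_E$. For $x\in K$, the point $q=\pr_K(Px)$ lies in $E$. Hence $\|Px-q\|^2=\ip{Px-q}{x-q}\le0$ by \eqref{proj}, and $Px=q\in K_E$.

Since $F(D)\subset E$, inequality \eqref{minty} remains true on $D$ when $z$ is replaced by $Pz$. By Corollary~\ref{densesol}, applied to $K_E$ with $U=H$, the point $\bar z=Pz$ is the unique solution of $\vi(K_E,F)$. By \eqref{growth} the same argument applies to $x^*$, so $Px^*=\bar z$. It remains to prove that $\bar z=x^*$.

If $K_E=\{\bar z\}$, then $\bar z\in D$ and $\pr_K(\bar z-F(\bar z))\in K_E$. Thus $\bar z$ solves $\vi(K,F)$, and we are done. Otherwise take $b\in K_E\setminus\{\bar z\}$. For $t\in(0,1)$ put
$$v_t=(1-t)x^*+tb,\qquad u_t=Pv_t=(1-t)\bar z+tb.$$
The point $u_t$ does not solve $\vi(K_E,F)$. Applying Corollary~\ref{densesol} to $K_E$ with $U=B(u_t,1/j)$, we find $d_j\in D$ such that $d_j\to u_t$ and
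$$\ip{F(d_j)}{v_t-d_j}=\ip{F(d_j)}{u_t-d_j}>0.$$
Hence $\ip{F(v_t)}{v_t-d_j}\ge\gamma\|v_t-d_j\|^2$, where $\gamma$ is the modulus of $F$. As $v_t-d_j\to(1-t)(x^*-\bar z)$, we obtain
$$\ip{F(v_t)}{x^*-\bar z}\ge\gamma(1-t)\|x^*-\bar z\|^2.$$
Letting $t\to0$ yields $\gamma\|x^*-\bar z\|^2\le\ip{F(x^*)}{x^*-\bar z}\le0$.
\end{proof}

\section{Restarted gradient projection method for strongly pseudomonotone VIs}

Let $\lambda_k>0$, $\lambda_k\to0$ and $\sum\lambda_k=\infty$, and consider a solvable strongly pseudomonotone VI. The iteration $x_{k+1}=\pr_K(x_k-\lambda_kF(x_k))$ converges in norm to the solution if $F$ is bounded on $K$ \cite[Theorem 4.5]{kk}. For non-increasing $\{\lambda_k\}$, Hai's iteration
\begin{equation}\label{hai}
x_{k+1}=\pr_K\Big(x_k-\frac{\lambda_k}{\max\{1,\|F(x_k)\|^2\}}F(x_k)\Big)
\end{equation}
does so if $F$ is bounded on bounded subsets of $K$ (\cite[Theorem 3.1]{hai}, as stated in \cite[Section 6]{kk}). Our first example shows that this rescaling does not suffice for hemicontinuous operators.

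\begin{Example}\label{exhai}
Let $H=\R\times\ell^2$ and $K=\R\times\{s\in\ell^2:s_j\ge0,\ \sum4^js_j\le1\}$. Put $\lambda_k=1/k$, $p_k=4^{-k}e_k$ and $d_k=p_k-p_{k+1}$. Then
$$4\|d_k\|^2\le\lambda_k^2,\qquad\sum_k2k\|d_k\|^2=\frac{34}{225}<\frac12.$$
Let $t_1=0$. Given $t_k\in[0,1]$, the polynomial $(1-t_k)^2\tau^2-\lambda_k\tau+\|d_k\|^2$ is positive at $\tau=0$ and non-positive at $\tau=2k\|d_k\|^2$. Let $\tau_k\in(0,2k\|d_k\|^2]$ be a root, and put $t_{k+1}=t_k+\tau_k(1-t_k)$. Then $0\le t_k<1/2$ for all $k$. With $g_k=d_k/\tau_k-p_k$, define
$$F(t,s)=\Big(t-1,\ s+\sum_k\Big(\frac{2\ip{g_k}{s}}{\ip{g_k}{p_k}}-1\Big)_+g_k\Big).$$
The $k$-th coordinate of $g_k$ is positive and the others are non-positive. Hence the $k$-th term of the sum vanishes on $K$ unless $4^ks_k>1/2$, and at most two terms are active on any segment in $K$. Each term is continuous and monotone. So $F$ is hemicontinuous and strongly monotone, and $x^*=(1,0)$.

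At $x_k=(t_k,p_k)$ we have $F(x_k)=(t_k-1,d_k/\tau_k)$ and $\|F(x_k)\|^2=\lambda_k/\tau_k\ge2$. The stepsize in \eqref{hai} is therefore $\tau_k$, and the next iterate is $(t_{k+1},p_{k+1})$. This sequence stays at distance more than $1/2$ from $x^*$.
\end{Example}

Instead of shortening the step at a point where $F$ is large, we abandon that point.

\begin{Algorithm}\label{alg} {\it(Gradient projection algorithm with restarts)}
\begin{quote}
{\bf Data.} A point $x_1\in K$, probes $y_1,y_2,\ldots\in K$, and positive sequences $\{\lambda_k\}$, $\{\beta_k\}$ with $\sum\lambda_k=\infty$, $\beta_k\to\infty$ and $\lambda_k\beta_k^2\to0$.

{\bf Step 0:} Set $k=n=k_1=1$, $\sigma_1=0$, $C_1=H$ and $w_1=z_1=x_1$.

{\bf Step 1 (gradient step):} If $\|F(x_k)\|>\beta_k$, go to Step 2. Otherwise set
$$x_{k+1}=\pr_K(x_k-\lambda_kF(x_k)),\qquad\sigma_{k+1}=\sigma_k+\lambda_k^2\|F(x_k)\|^2,$$
increase $k$ by one and repeat Step 1.

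{\bf Step 2 (restart):} Let $j_n$ maximize $\|x_j-z_n\|^2-\sigma_j$ over $k_n\le j\le k$. Let $C_{n+1}$ be the set of $u\in C_n$ such that
\begin{align}
\|x_{j_n}-u\|^2-\|z_n-u\|^2&\le\sigma_{j_n},\label{cutA}\\
\ip{w_n-z_n}{u-z_n}&\le0,\label{cutB}\\
\ip{F(y_n)}{u-y_n}&\le0.\label{cutC}
\end{align}
Set
$$w_{n+1}=\pr_{C_{n+1}}(x_1),\qquad x_{k+1}=z_{n+1}=\pr_K(w_{n+1}),$$
$\sigma_{k+1}=0$ and $k_{n+1}=k+1$. Increase $k$ and $n$ by one and go to Step 1.
\end{quote}
\end{Algorithm}

Every non-summable positive sequence $\lambda_k\to0$ is admissible, with $\beta_k=\lambda_k^{-1/4}$ for example. No constant attached to $F$ is needed. The inequalities \eqref{cutA}--\eqref{cutC} are affine in $u$, so $w_{n+1}$ is found from a quadratic program with $3n$ constraints. We call the indices $k_n\le k<k_{n+1}$ the $n$-th \emph{run}.

The restart points converge for a purely geometric reason, familiar from shrinking projection methods \cite{ttk}.

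\begin{Lemma}\label{nested}
Let $C_1\supset C_2\supset\cdots$ be closed convex sets with non-empty intersection $C$. Put $w_n=\pr_{C_n}(x_1)$ and $z_n=\pr_K(w_n)$, and suppose that \eqref{cutB} holds for all $n$ and all $u\in C_{n+1}$. Then $\{z_n\}$ converges in norm to $z=\pr_C(x_1)$, and $z\in K$.
\end{Lemma}

\begin{proof}
For $l\ge n$, \eqref{proj} gives $\|w_l-w_n\|^2\le\|w_l-x_1\|^2-\|w_n-x_1\|^2$. The numbers $\|w_n-x_1\|$ are thus non-decreasing, and they do not exceed $\|z-x_1\|$. So $\{w_n\}$ is a Cauchy sequence. Its limit lies in $C$ and is no farther from $x_1$ than $z$, hence equals $z$. By \eqref{cutB} with $u=z$, we have $\|w_n-z_n\|^2\le\ip{w_n-z_n}{w_n-z}$. Therefore $\|w_n-z_n\|\le\|w_n-z\|\to0$.
\end{proof}

\begin{Theorem}\label{main}
Let $F\colon K\to H$ be strongly pseudomonotone with modulus $\gamma$, and let $x^*$ solve $\vi(K,F)$. Suppose that one of the following conditions holds:
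\begin{enumerate}
\item[\rm(i)] $F$ is hemicontinuous on $K$, and the probes form a saturated set containing $x_1$, such as the one in Remark~\ref{generate};
\item[\rm(ii)] for some $\rho>0$, $F$ is hemicontinuous or bounded on $K\cap B(x^*,\rho)$, and the probes are dense in $K$;
\item[\rm(iii)] $F$ is locally bounded; in this case the probes are arbitrary and \eqref{cutC} may be omitted.
\end{enumerate}
Then Algorithm~\ref{alg} is well defined and $\{x_k\}$ converges in norm to $x^*$. If, in addition, $F$ is bounded near $x^*$, only finitely many restarts occur.
\end{Theorem}

\begin{proof}
Put $a_k=\|x_k-x^*\|^2$. At a gradient step, non-expansiveness of $\pr_K$ and \eqref{growth} give the basic inequality of \cite{kk}:
\begin{equation}\label{basic}
a_{k+1}\le\|x_k-x^*-\lambda_kF(x_k)\|^2\le(1-2\gamma\lambda_k)a_k+\lambda_k^2\|F(x_k)\|^2.
\end{equation}
Summing over $k_n\le k<j_n$ shows that $u=x^*$ satisfies \eqref{cutA}. It satisfies \eqref{cutB} by \eqref{proj} and \eqref{cutC} by \eqref{growth}. Hence $x^*\in C_n$ for every $n$, and the algorithm is well defined. With $\delta_k=\lambda_k\beta_k^2/(2\gamma)\to0$, every gradient step satisfies
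\begin{equation}\label{convex}
a_{k+1}\le(1-2\gamma\lambda_k)a_k+2\gamma\lambda_k\delta_k.
\end{equation}
If there are finitely many restarts, Lemma~\ref{seq} gives $a_k\to0$.

Suppose now that there are infinitely many. By Lemma~\ref{nested}, $z_n\to z\in K$, where $z$ is the point of $\bigcap C_n$ nearest to $x_1$. For large $n$ we have $2\gamma\lambda_k\le1$ throughout the $n$-th run, and \eqref{convex} yields
\begin{equation}\label{run}
a_k\le\max\Big\{\|z_n-x^*\|^2,\ \sup_{i\ge k_n}\delta_i\Big\},\qquad k_n\le k<k_{n+1}.
\end{equation}
Thus $\{x_k\}$ is bounded, and it suffices to prove that $z=x^*$. In cases (i) and (ii), $z$ satisfies \eqref{minty} at every probe, by \eqref{cutC}.

\medskip
(i) Let $E$ be the subspace of the saturated set. Theorem~\ref{saturated} gives $\pr_E(z)=x^*$. Since $x_1\in E$ and $x^*\in\bigcap C_n$,
$$\|x_1-x^*\|^2+\|x^*-z\|^2=\|x_1-z\|^2\le\|x_1-x^*\|^2.$$
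Hence $z=x^*$.

\medskip
(ii) Suppose that $z\ne x^*$, and choose $t\in(0,1)$ with $u=(1-t)x^*+tz\in B(x^*,\rho)$. If \eqref{minty} holds at $y\in K$, then by \eqref{growth}
\begin{equation}\label{mid}
\ip{F(y)}{y-u}=(1-t)\ip{F(y)}{y-x^*}+t\ip{F(y)}{y-z}\ge(1-t)\gamma\|y-x^*\|^2.
\end{equation}
In the hemicontinuous case, Theorem~\ref{dense} allows us to take $y=u$. In the bounded case, we let $y\to u$ along probes, and the left-hand side of \eqref{mid} tends to $0$. Either way $u=x^*$, a contradiction.

\medskip
(iii) Inequality \eqref{cutA} with $u=z$ can be written as
\begin{equation}\label{depth}
\Delta_n:=\|x_{j_n}-z_n\|^2-\sigma_{j_n}\le2\ip{x_{j_n}-z_n}{z-z_n}.
\end{equation}
The right-hand side tends to $0$. Suppose that $z\ne x^*$. Choose $0<\rho\le\|z-x^*\|/2$ and $M>0$ such that $\|F\|\le M$ on $K\cap B(z,\rho)$. Put $\bar\lambda_n=\sup_{k\ge k_n}\lambda_k$, and let $n$ be so large that
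$$\|z_n-z\|\le\rho/2,\qquad M^2\bar\lambda_n\le\gamma\rho^2,\qquad\inf_{k\ge k_n}\beta_k\ge M.$$
At the last point of the $n$-th run we have $\|F\|>M$. So the run has a first index $l$ with $x_l\notin B(z,\rho)$. For $k_n\le k<l$ we have $a_k\ge\rho^2$ and $\|F(x_k)\|\le M$, and \eqref{basic} gives $a_{k+1}\le a_k-\gamma\rho^2\lambda_k$. Consequently
$$\sigma_l\le M^2\bar\lambda_n\sum_{k=k_n}^{l-1}\lambda_k\le\frac{M^2\bar\lambda_n\|z_n-x^*\|^2}{\gamma\rho^2}\to0\quad\text{as }n\to\infty.$$
By the choice of $j_n$, we get $\Delta_n\ge\|x_l-z_n\|^2-\sigma_l\ge\rho^2/4-o(1)$. This contradicts \eqref{depth}.

\medskip
We have proved that $x_k\to x^*$ in all cases. If $F$ is bounded near $x^*$, it follows that $\|F(x_k)\|\le\beta_k$ for all large $k$, so the restarts stop.
\end{proof}

\begin{Remark}
If $\|F\|\le M$ on $K$ and $\beta_k=M+\lambda_k^{-1/4}$, no restart takes place. Thus Theorem~\ref{main} contains \cite[Theorem 4.5]{kk}.
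\end{Remark}

Recall that $F$ is \emph{continuous on finite dimensional subspaces} if its restriction to $K\cap L$ is weakly continuous for every finite dimensional subspace $L$. Such an operator is hemicontinuous. If it is also strongly pseudomonotone, then $\vi(K,F)$ has a unique solution \cite[Theorem 2.1]{kvk}. This answers the question in the introduction.

\begin{Corollary}
Let $F$ be strongly pseudomonotone and continuous on finite dimensional subspaces. Then Algorithm~\ref{alg}, with the probes of Remark~\ref{generate}, converges in norm to the unique solution of $\vi(K,F)$.
\end{Corollary}

Used on its own, the restart step does not need strong pseudomonotonicity.

\begin{Corollary}
Let $F$ be pseudomonotone and hemicontinuous on $K$, let $\vi(K,F)$ be solvable, and let $\{y_n\}$ be dense in $K$. Put $C_1=H$, $w_n=\pr_{C_n}(x_1)$ and $z_n=\pr_K(w_n)$, where $C_{n+1}$ consists of the $u\in C_n$ satisfying \eqref{cutB} and \eqref{cutC}. Then $\{z_n\}$ converges in norm to the solution nearest to $x_1$.
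\end{Corollary}

\begin{proof}
The set $C=\bigcap C_n$ contains every solution. By Lemma~\ref{nested}, $z_n\to\pr_C(x_1)\in K$. This point is a solution by Corollary~\ref{densesol}.
\end{proof}

The next example explains the dense probes in case (ii). It defeats every method that builds its points from $F$, $\pr_K$ and linear operations alone, whatever the stepsizes or line searches.

\begin{Example}\label{exspan}
Let $H=\R\times\ell^2$ and $K=\{(t,s):0\le t\le js_j\text{ for all }j\}$. Let $L$ be the subspace of points $(0,s)$ with $s$ finitely supported. For $x=(0,s)\in K\cap L$ put $\nu(x)=(1,-je_j)$, where $j$ is the first index with $s_j=0$. Put $\nu=0$ on $K\setminus L$. Then $\ip{\nu(x)}{x'-x}\le0$ for all $x,x'\in K$, so
$$F(x)=x-(1,0)+\nu(x)$$
is strongly monotone. The point $x^*=\pr_K(1,0)$ has first coordinate $t^*=6/(6+\pi^2)>0$. Hence it is the solution, and $F$ is affine near it.

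However, $F(K\cap L)\subset L$. Also $\pr_K(L)\subset L$, because $\pr_K(0,s)=(0,s_+)$, with the positive part taken coordinatewise. Every point obtained from $0$ by finitely many linear operations and applications of $F$ and $\pr_K$ therefore lies in $L$, at distance at least $t^*$ from $x^*$. Algorithm~\ref{alg} with dense probes converges on this problem.
\end{Example}

The last example shows that some hypothesis besides strong pseudomonotonicity is necessary. By a \emph{deterministic method} we mean any rule that knows $K$ and $\gamma$, and selects each evaluation point and each approximate solution from the finitely many values of $F$ seen so far.

\begin{Example}\label{exnone}
Let $K=[-1,1]\times[0,1]$. We claim that no deterministic method converges to the solution for all solvable problems on $K$ that are strongly pseudomonotone with modulus $1/3$.

For irrational $s\in(0,1)$, let $I_n$ be the closed dyadic interval of length $2^{-n}$ containing $s$. Put
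$$\varepsilon_s(v)=\operatorname{sign}(v-s)\max_{n\ge0}2^{-n-2}\operatorname{dist}(v,I_n),\quad v\in[0,1].$$
This function is $\frac14$-Lipschitz and vanishes only at $s$. In particular $|\varepsilon_s|\le1/4$, and $(v-s)/\varepsilon_s(v)\ge4$ for $v\ne s$. Define
$$F_s^\pm(u,v)=\begin{cases}(u,\ 1/\varepsilon_s(v))&\text{if }v\ne s,\\(u\mp1,\ 0)&\text{if }v=s.\end{cases}$$
The point $(\pm1,s)$ solves $\vi(K,F_s^\pm)$.

We check strong pseudomonotonicity of $F=F_s^\pm$. Let $x=(u,v)$ and $x'=(u',v')$ satisfy $\ip{F(x)}{x'-x}\ge0$. Write $x'-x=(\Delta,\delta)$ and $Q=\ip{F(x')}{x'-x}$. If $v=v'=s$, then $Q\ge\Delta^2$. If $v=s\ne v'$, then $Q\ge4-2\ge\frac25\|x'-x\|^2$. The case $v\ne s=v'$ cannot occur, since it gives $\ip{F(x)}{x'-x}\le2-4$.

In the remaining case put $p=\delta/\varepsilon_s(v)$ and $q=\delta/\varepsilon_s(v')$. Our assumption reads $p\ge p_0:=-u\Delta$, where $|p_0|\le|\Delta|\le2$. If $\delta\ne0$, the Lipschitz property gives $1/q\le1/p+1/4$. Both sides are negative if $-2\le p<0$. Both are positive if $p>0$, because $v$ and $v'$ then lie on the same side of $s$. Hence $q\ge4p/(4+p)$, and this also holds for $\delta=0$. It follows that
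$$q\ge\frac{4p_0}{4+p_0}\ge p_0-\frac{\Delta^2}{2},\qquad Q=\Delta^2-p_0+q\ge\frac{\Delta^2}{2}.$$
Moreover, $|\delta|\le1$ and $|\delta|\le|q|/4\le(Q+|\Delta|)/4$. Thus $\delta^2\le Q/4+(\delta^2+\Delta^2)/8$, which gives $\delta^2\le Q$. Altogether $\|x'-x\|^2\le3Q$.

Now fix a deterministic method. At a given point $(u,v)$, the values $F_s^\pm(u,v)$ with $s\ne v$ form a countable set, because there are countably many dyadic intervals. Consider, over all $s$ and both signs, the evaluation points that the method selects while none of its earlier evaluation points lies on the line $v=s$. By induction on the number of evaluations, these points form a countable set. Choose an irrational $s$ that is not the second coordinate of any of them. Then the method never evaluates $F_s^\pm$ on the line $v=s$. It produces the same sequence for $F_s^+$ and $F_s^-$, and so fails for at least one of them.
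\end{Example}

\section{Rate of convergence}

In this section we assume the hypotheses of Theorem~\ref{main} and that $F$ is bounded near $x^*$. The algorithm then coincides with the GPM from some index on. Its rate is controlled by the local quantity
$$\omega=\min_{\xi\in\{0,F(x^*)\}}\ \lim_{\rho\to0^+}\ \sup_{x\in K\cap B(x^*,\rho)}\|F(x)-\xi\|.$$
This is at most any local bound on $\|F\|$, and it vanishes if $F$ is continuous at $x^*$. The last step of the following proof is the classical argument of Chung \cite{chung}.

\begin{Theorem}\label{rate}
Suppose that $\{\lambda_k\}$ is non-increasing and $\lambda_{k+1}^{-1}-\lambda_k^{-1}\to\theta<2\gamma$. Then
\begin{equation}\label{rateineq}
\limsup_{k\to\infty}\frac{\|x_k-x^*\|^2}{\lambda_k}\le\frac{\omega^2}{2\gamma-\theta}.
\end{equation}
\end{Theorem}

\begin{proof}
Let $\xi$ attain the minimum in the definition of $\omega$. Put $a_k=\|x_k-x^*\|^2$ and $g_k=\ip{\xi}{x_k-x^*}$. Then $g_k\ge0$ and $g_k\to0$. For large $k$ there are no restarts, and \eqref{proj} and \eqref{growth} give
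\begin{align*}
a_{k+1}&\le a_k-\|x_{k+1}-x_k\|^2-2\lambda_k\ip{F(x_k)}{x_{k+1}-x^*}\\
&\le(1-2\gamma\lambda_k)a_k-\|x_{k+1}-x_k\|^2+2\lambda_k\ip{F(x_k)-\xi}{x_k-x_{k+1}}+2\lambda_k(g_k-g_{k+1})\\
&\le(1-2\gamma\lambda_k)a_k+\lambda_k^2\|F(x_k)-\xi\|^2+2\lambda_kg_k-2\lambda_{k+1}g_{k+1}.
\end{align*}
With $b_k=a_k/\lambda_k+2g_k$ and $q_k=\lambda_k/\lambda_{k+1}$, this becomes
$$b_{k+1}\le q_k(1-2\gamma\lambda_k)b_k+q_k\lambda_k\big(\|F(x_k)-\xi\|^2+4\gamma g_k\big).$$
Since $q_k=1+(\theta+o(1))\lambda_k$, we have $q_k(1-2\gamma\lambda_k)=1-\eta_k$ with $\eta_k=(2\gamma-\theta+o(1))\lambda_k$. Lemma~\ref{seq} yields $\limsup b_k\le\omega^2/(2\gamma-\theta)$, and $a_k/\lambda_k\le b_k$.
\end{proof}

For $\lambda_k=ck^{-p}$ we have $\theta=0$ if $0<p<1$, and $\theta=1/c$ if $p=1$.

\begin{Corollary}\label{pseries}
Let $\lambda_k=ck^{-p}$, where either $0<p<1$ and $c>0$, or $p=1$ and $c>1/(2\gamma)$. Then $\|x_k-x^*\|=O(k^{-p/2})$, and $O$ can be replaced by $o$ if $F$ is continuous at $x^*$. For $\lambda_k=1/(\gamma k)$,
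$$\limsup_{k\to\infty}\sqrt k\,\|x_k-x^*\|\le\omega/\gamma.$$
\end{Corollary}

The constant in \eqref{rateineq} cannot be lowered. To see this we use the maximum function from the lower bounds of Nemirovski and Yudin \cite{ny}.

\begin{Example}
Let $K=H=\ell^2$, $M>0$ and $h(s)=\sup_js_j\ge0$. If $h(s)>0$, put $F(s)=\gamma s+Me_j$, where $j$ is the first maximizing index. If $h(s)=0$, put $F(s)=\gamma s$. Since $F-\gamma I$ is a selection of the subdifferential of $Mh$, the operator $F$ is strongly monotone with modulus $\gamma$. Here $x^*=0$ and $\omega=M$.

Take stepsizes as in Theorem~\ref{rate} with $\gamma\lambda_1<1$, thresholds $\beta_k\ge2M$, and $x_1=M\sum_j2^{-j}\lambda_je_j$. By induction, $\|x_k\|\le M/\gamma$, no restart occurs, and
$$x_{k+1}=(1-\gamma\lambda_k)x_k-M\lambda_ke_k.$$
Indeed, the first $k-1$ coordinates of $x_k$ are negative, and the others are those of $x_1$ multiplied by $\prod_{i<k}(1-\gamma\lambda_i)$. As $\ip{x_k}{e_k}=o(\lambda_k)$, we get
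$$\|x_{k+1}\|^2=(1-\gamma\lambda_k)^2\|x_k\|^2+(M^2+o(1))\lambda_k^2.$$
Applying Lemma~\ref{seq} as above to $\|x_k\|^2/\lambda_k$ and to its negative, we obtain $\|x_k\|^2/\lambda_k\to M^2/(2\gamma-\theta)$.
\end{Example}

\section{Comparison with related works}

Table~\ref{tab} lists the hypotheses. In every row, $K$ is an arbitrary non-empty closed convex set, $F$ is strongly pseudomonotone, a solution exists, and convergence is in norm.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
{\bf Result}&{\bf Further hypothesis on $F$}&{\bf Probes}\\\hline
Kha and Khanh \cite{kk}&bounded on $K$&none\\
Hai \cite{hai}&bounded on bounded subsets of $K$&none\\\hline
Theorem~\ref{main}(iii)&locally bounded&none\\
Theorem~\ref{main}(i)&hemicontinuous&generated by $F$ and $\pr_K$\\
Theorem~\ref{main}(ii)&hemicontinuous or bounded near $x^*$&dense ($K$ separable)\\\hline
\end{tabular}
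\caption{Hypotheses of the convergence theorems.}\label{tab}
\end{table}

\begin{enumerate}
\item {\it The operator.} By Remark~\ref{classes}, each of the last three rows covers operators that the first two exclude. In \cite[Remark 4.6]{kk}, boundedness is required only on the part of $K$ in one ball of radius $\|F(x)\|/\gamma$ about a point $x\in K$. That ball enters the algorithm, whereas the neighbourhood in case (ii) may be unknown and arbitrarily small. Line search methods such as \cite{bi} assume uniform continuity on bounded sets, which implies boundedness on bounded convex sets.

\item {\it The method.} Restarting at a growing threshold resembles the expanding truncations of stochastic approximation \cite{chen}. Projecting a fixed point onto outer approximations of the solution set goes back to Haugazeau; see \cite{ss,ttk}. Half-spaces of the form \eqref{cutC} are used in \cite{bi}. D\'iaz Mill\'an \cite{dm} obtains them from an oracle with bounded outputs, which he realizes by finite nets in finite dimensions. Baire's theorem is the classical route to local boundedness of monotone operators at interior points \cite{rock}, a conclusion that is false in our setting. To our knowledge, Theorems~\ref{dense} and~\ref{saturated}, and the resulting convergence without local boundedness, are new.

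\item {\it The rate.} For $F$ bounded on $K$ and $\lambda_k=k^{-p}/(2\gamma)$, the rates in \cite{kk} are $O(k^{-p/2})$ for $p\le1/2$, $O(k^{1/2-p})$ for $1/2<p<1$, and $O(\sqrt{(\ln k)/k})$ for $p=1$. Corollary~\ref{pseries} has a better exponent in the second range, and it removes the logarithm once the stepsize constant is increased. For bounded operators these orders already follow from Chung's argument. What Section 5 adds is their validity under a bound near $x^*$ alone, with a sharp local constant.

\item {\it The cost.} A gradient step costs the same as in \cite{kk}, but each restart adds up to three stored inequalities. In cases (i) and (ii) the probes are an exhaustive safeguard, and we make no claim that they are efficient. We give no bound on the number of restarts, so the rates are asymptotic. We prove no rate under hemicontinuity alone.
\end{enumerate}

\section{Concluding remarks}

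With a restart rule, the GPM solves strongly pseudomonotone VIs under the hypotheses of the existence theorem, on any closed convex subset of any Hilbert space. In separable spaces only the behaviour of the operator near the solution matters, and Example~\ref{exnone} shows that this behaviour cannot be left unrestricted. Two questions remain open.
\begin{enumerate}
\item Can the probes in case (i) be replaced by a line search? Example~\ref{exspan} rules this out for case (ii), but its operator is not hemicontinuous on $K$.
\item Is there a method that converges for every solvable strongly monotone VI on a separable closed convex set, with no further hypothesis? The operators in Example~\ref{exnone} are not monotone.
\end{enumerate}

\end{document}
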